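\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\let\epsilon\varepsilon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\argmax}{\operatorname*{arg\,max}}

\title{The Return of Optimism \\ An Asymptotically Optimal Exploration Bonus for Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimism and Thompson sampling can be arbitrarily far from asymptotically optimal in linear bandits, and the accepted remedy is to replace them by strategies built around the allocation problem in the lower bound. We show that both can instead be repaired by one closed-form exploration bonus. The bonus needs a single additional $d\times d$ matrix and, in the optimistic case, depends on the data only through the past actions. The resulting index strategies do not estimate gaps, solve for allocations or force exploration. Even so, they attain the optimal asymptotic regret with the exact constant, for fixed action sets and for finitely many random contexts. The guarantee holds for every parameter, so it also removes the standing assumption that the optimal action is unique. The optimistic version keeps the worst-case bound of LinUCB up to a factor that may grow arbitrarily slowly.
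\end{abstract}

\section{INTRODUCTION}

Let $\cA$ be a subset of the Euclidean unit ball that spans $\R^d$ and has at most $k$ elements, where $k\ge2$. In round $t$ a learner is shown a non-empty set $\cA_t\subseteq\cA$, selects $A_t\in\cA_t$ and receives $Y_t=\ip{A_t,\theta}+\eta_t$. The parameter $\theta\in\R^d$ is unknown and the $\eta_t$ are independent standard Gaussians. Unless stated otherwise, the sets $\cA_t$ are drawn independently from a fixed unknown distribution. The finite-armed linear bandit is the case $\cA_t=\cA$. The regret of a strategy is
\[
R_\theta(n)=\E\left[\sum_{t=1}^n\max_{x\in\cA_t}\ip{x-A_t,\theta}\right].
\]

The standard strategies give each action a score and play the highest. Optimistic algorithms add a confidence width to the least squares estimate of the reward \citep{DHK08,APS11}, and Thompson sampling adds a random perturbation \citep{AG13}. \citet{LS17} found the smallest constant $c(\theta)$ for which $R_\theta(n)\sim c(\theta)\log n$ is achievable, and argued that both designs can miss it by an arbitrarily large factor. An action that is plainly suboptimal may be the cheapest source of information about the others, and these algorithms stop playing it. \citet{WKJ21} found the same failure under semi-bandit feedback.

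The asymptotically optimal strategies developed since then are organised around the optimisation problem that defines $c(\theta)$. Some solve an estimated copy of it \citep{LS17,CMP17,HLS20,DM23}. Others run a saddle-point or information-directed method with explicit estimates of the gaps and of the most confusing alternative parameters \citep{DSK20,TPRL20,KLVS21}. It has become usual to regard the principle of optimism itself as the obstacle.

We show that the obstacle is the choice of bonus. Let $G_t$ be the regularised Gram matrix and $\hat\theta_t$ the least squares estimate. Our optimistic strategy plays the action that maximises
\begin{equation}\label{eq:intro}
\ip{x,\hat\theta_t}+\max\left\{\sqrt{\beta_t\,x^\top G_t^{-1}x},\ \ \beta_t\,x^\top G_t^{-1}W_tG_t^{-1}x\right\},
\end{equation}
where $\beta_t\sim2\log t$ and $W_t$ is a weighted Gram matrix of the rounds in which the first term attained the maximum. Deleting the second term gives LinUCB. We prove that with the second term the regret is asymptotically optimal, and that the same term repairs Thompson sampling.

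The index \eqref{eq:intro} is a valid upper confidence bound. It escapes the negative results because they assume that the bonus is at most a constant multiple of the usual width. \citet{LS17} justify this assumption in two ways: confidence sets are conventionally made as small as possible, and an unrestricted set could encode any strategy. Our result shows that the convention is what causes the failure. The second concern does not apply here, because the bonus in \eqref{eq:intro} is one fixed formula that sees neither the rewards nor the set of available actions.

The approach also gives a stronger guarantee. The asymptotic results cited above assume a unique optimal action, as does the general theory of \citet{WF23}, and \citet{KLVS21} leave the removal of this assumption as an open problem. Our theorem holds for every $\theta$. Moreover, the memory used is $O(d^2)$, however many actions and contexts there are.

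\section{NOTATION}

An \emph{arm} $i$ is a pair consisting of an action set that has positive probability and an action $x_i$ in that set. Its gap $\Delta_i$ is the largest mean reward in its set minus $\ip{x_i,\theta}$. The optimal and suboptimal arms are $\cO=\{i:\Delta_i=0\}$ and $\cS=\{i:\Delta_i>0\}$. We write $T_i(t)$ for the number of plays of arm $i$ before round $t$, and
\[
G_t=I+\sum_{s<t}A_sA_s^\top,\qquad \hat\theta_t=G_t^{-1}\sum_{s<t}A_sY_s,\qquad \ell_t=\log(3t).
\]
For $G\succeq0$ let $\norm x_G^2=x^\top Gx$, and abbreviate $\norm x_t=\norm x_{G_t^{-1}}$. This norm is non-increasing in $t$ and satisfies $T_i(t)\norm{x_i}_t^2\le1$. By the Sherman--Morrison formula, playing $x\ne0$ increases $\norm x_t^{-2}$ by exactly one. A strategy is \emph{consistent} if $R_\theta(n)=o(n^p)$ for all $\theta$ and $p>0$. Unless it is called universal, a constant $C$ may depend on the bandit problem and change from line to line, but it is deterministic and independent of time.

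\section{LOWER BOUND}

Optimal arms cost nothing, so only the directions orthogonal to them have to be paid for. Let $\cV$ be the orthogonal complement of the span of $\{x_j:j\in\cO\}$, let $\Pi$ be the orthogonal projection onto $\cV$, and put $z_i=\Pi x_i$. The vectors $(z_i)_{i\in\cS}$ span $\cV$. For $\alpha\in[0,\infty)^\cS$ let $H(\alpha)=\sum_{i\in\cS}\alpha_iz_iz_i^\top$, whose inverse is always taken on $\cV$. Define
\begin{equation}\label{eq:c}
c(\theta)=\min_{\alpha\in[0,\infty)^\cS}\ \sum_{i\in\cS}\alpha_i\Delta_i\quad\text{subject to}\quad H(\alpha)\succeq\frac{2z_iz_i^\top}{\Delta_i^2}\ \text{ for all }i\in\cS.
\end{equation}
The constraints say that $H(\alpha)$ is invertible on $\cV$ and $\norm{z_i}^2_{H(\alpha)^{-1}}\le\Delta_i^2/2$.

\begin{theorem}\label{thm:lower}
For every consistent strategy and every $\theta\in\R^d$, $\liminf_{n\to\infty}R_\theta(n)/\log n\ge c(\theta)$.
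\end{theorem}

When optimal actions are unique this is the bound of \citet{LS17} and its contextual version by \citet{HLS20}, with the weights of the optimal arms sent to infinity. The change of measure argument of \citet{GL97} is unaffected by ties, and we include it in Appendix~\ref{app:lower}.

\section{CONCENTRATION}

An exact constant requires a confidence ellipsoid whose squared radius is asymptotic to $2\log t$. \citet[Theorem 8]{LS17} state a related bound for sufficiently large horizons. We use the following version, which holds at every horizon and is proved in Appendix~\ref{app:conc}. Let $k_n=\min\{k,2n\}$.

\begin{lemma}\label{lem:conc}
Let $n\ge1$ and $(3n)^{-3}\le\delta<1$. For any strategy, with probability at least $1-\delta$,
\[
\norm{\hat\theta_t-\theta}_{G_t}\le\norm\theta+\sqrt{2\log(1/\delta)+28d\log(k_n\ell_n)}\quad\text{for all }t\le n.
\]
\end{lemma}

Accordingly we define the increasing sequence $\beta_t$ by
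\[
\sqrt{\beta_t}=\sqrt{2\ell_t+32d\log(k_t\ell_t)}+2\ell_t^{1/4}.
\]
Then $\beta_t\sim2\log t$, and $\sqrt{\beta_t}-\sqrt{\beta_s}=O(\ell_t^{-1/2})$ for $s\in[t/2,t]$. Lemma~\ref{lem:conc} shows that with probability at least $1-1/(t\ell_t^2)$,
\begin{equation}\label{eq:conc}
\norm{\hat\theta_s-\theta}_{G_s}\le\sqrt{\beta_t}-2\ell_t^{1/4}+\norm\theta\quad\text{for all }s\le t.
\end{equation}

\section{OPTIMAL STRATEGY}

Fix any non-decreasing sequence $\kappa_t\to\infty$ with $1\le\kappa_t\le\ell_t^{1/4}$. Besides $G_t$ and $\hat\theta_t$, the strategy stores a matrix $W_t\succeq0$. The \emph{width} and the \emph{hindsight bonus} of an action are
\[
w_t(x)=\sqrt{\beta_t}\,\norm x_t\qquad\text{and}\qquad h_t(x)=\beta_t\,x^\top G_t^{-1}W_tG_t^{-1}x.
\]
The two versions of the strategy differ only in their \emph{base bonus}:
\[
\text{optimism: }\ e_t(x)=w_t(x),\qquad\quad\text{Thompson sampling: }\ e_t(x)=\frac{\sqrt{\beta_t}}{r_t}\ip{x,G_t^{-1/2}\xi_t}.
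\]
Here $r_t=\sqrt{2\ell_t}-1$ and the $\xi_t\sim\mathcal N(0,I)$ are independent. Since $\sqrt{\beta_t}/r_t\to1$, the second version samples from the Gaussian posterior with a variance inflation that vanishes in the limit.

\begin{algorithm}[H]
\caption{Exploration with a hindsight bonus}\label{alg}
\begin{algorithmic}[1]
\State $W_1\gets0$
\For{$t=1,2,\ldots$}
\State Play any $A_t\in\argmax_{x\in\cA_t}U_t(x)$, where $U_t(x)=\ip{x,\hat\theta_t}+\max\{e_t(x),h_t(x)\}$
\If{$e_t(A_t)\ge h_t(A_t)$ and $A_t\neq0$}\Comment{the round is \emph{ordinary}}
\State $W_{t+1}\gets W_t+\kappa_tA_tA_t^\top/w_t(A_t)$
\Else
\State $W_{t+1}\gets W_t$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Both versions of Algorithm~\ref{alg} satisfy
\[
\lim_{n\to\infty}\frac{R_\theta(n)}{\log n}=c(\theta)\quad\text{for every }\theta\in\R^d.
\]
\end{theorem}

\begin{theorem}\label{thm:worst}
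Let $\norm\theta\le1$ and let the sets $\cA_t\subseteq\cA$ be chosen by an adaptive adversary. The optimistic version satisfies $R_\theta(n)\le C\kappa_nd\sqrt n\log(3n)$ for all $n$, where $C$ is universal.
\end{theorem}

Theorem~\ref{thm:worst} is the bound of \citet{APS11} multiplied by $\kappa_n$, and is proved in Appendix~\ref{app:worst}.

To interpret the bonus, note that one more observation of $x$ lowers the width of an action $y$ by about $\beta_t(x^\top G_t^{-1}y)^2/(2w_t(y))$. The width of the action played in an ordinary round is a proxy for the regret of that round. So $h_t(x)$ is a magnified estimate of the regret that an observation of $x$ would have saved in earlier ordinary rounds. A suboptimal action is played when this amount exceeds its gap.

\begin{example}
\citet{LS17} consider $\theta=(1,0)$ and the actions $(1,0)$, $y=(0,1)$ and $x=(1-\epsilon,a\epsilon)$, with $a>1$ fixed and $\epsilon$ small. Here $c(\theta)=2a^2$, while the regret of LinUCB is of order $\log(n)/\epsilon$. An informal calculation shows what changes. If $y$ has been played $T$ times and $xx^\top$ has weight $\omega$ in $W_t$, then $w_t(x)\approx a\epsilon\sqrt{\beta/T}$ and $h_t(y)\approx\beta\omega a^2\epsilon^2/T^2$. Ordinary plays of $x$ occur while $w_t(x)>\epsilon$, and $y$ is played while $h_t(y)>1$. The two conditions balance at $T\approx a^2\beta$ and $\omega\approx a^2\beta/\epsilon^2$. Each ordinary play of $x$ costs $\epsilon$ and adds $\kappa/\epsilon$ to $\omega$, so the regret is about $(1+1/\kappa)a^2\beta\sim2a^2\log n$.
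\end{example}

\begin{remark}
If the model has an intercept, meaning that $\ip{x,u}=1$ for some known $u$ and all actions $x$, then the optimistic version maximises the reward over a confidence set. With $M=\beta_tG_t^{-1}W_tG_t^{-1}$, this set is the union of the usual ellipsoid and the paraboloid $\{\hat\theta_t+2Mv-(v^\top Mv)u:v\in\R^d\}$. Indeed, $x^\top Mx=\max_v(2x^\top Mv-v^\top Mv)$.
\end{remark}

The nearest earlier algorithms are those of \citet{DSK20}, \citet{TPRL20} and \citet{KLVS21}. They also avoid solving \eqref{eq:c} outright, and they use confidence bounds inside a primal-dual scheme. In their schemes the constraints of \eqref{eq:c} are evaluated explicitly. Here the ordinary rounds reveal which constraints are tight, and $W_t$ accumulates the Lagrange multipliers. The form $x^\top G^{-1}WG^{-1}x$ is the classical sensitivity function for linear design criteria \citep{Fed72}. A bonus proportional to the squared width appears in reward-biased maximum likelihood \citep{HHLK21}, and flooring a posterior sample at the posterior mean is due to \citet{MKLL12}.

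\section{ALLOCATIONS AND PRICES}

The core of the analysis is a deterministic statement. Suppose that a multiplier rises only when its constraint is tight, and an arm is played only when its bonus covers its gap. Neither kind of step can be undone, so early mistakes might be expected to persist. The next lemma shows that they are washed out as the confidence level grows.

Assume that $\cV\ne\{0\}$. For $\alpha,\omega\in[0,\infty)^\cS$ with $H(\alpha)$ invertible, $\beta>0$ and $i\in\cS$, let
\[
f_i=\beta\,z_i^\top H(\alpha)^{-1}z_i,\qquad g_i=\beta\,z_i^\top H(\alpha)^{-1}H(\omega)H(\alpha)^{-1}z_i.
\]
These are idealised versions of the squared width and the hindsight bonus. They are unchanged when $(\alpha,\omega,\beta)$ is multiplied by a positive scalar.

\begin{lemma}\label{lem:fluid}
Let $(\alpha(t),\omega(t),\beta_t)$ be a sequence that is non-decreasing in every coordinate, with $\beta_t\to\infty$ and $H(\alpha(t))$ eventually invertible. Suppose that as $t\to\infty$ the following hold for all $i\in\cS$.
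\begin{enumerate}
\item[(a)] Every coordinate is $O(\beta_t)$ and has increments $o(\beta_t)$.
\item[(b)] $f_i(t)\le\Delta_i^2+o(1)$ and $g_i(t)\le\Delta_i+o(1)$.
\item[(c)] $\omega_i$ increases at step $t$ only if $f_i(t)\ge\Delta_i^2-o(1)$, and $\alpha_i$ increases only if $g_i(t)\ge\Delta_i-o(1)$.
\end{enumerate}
Then $\limsup_{t\to\infty}\sum_i\alpha_i(t)\Delta_i/\beta_t\le c(\theta)/2$.
\end{lemma}

We pass to a fluid limit, as in queueing theory \citep{Dai95}, and show that a multiplicative duality gap decays. The use of an envelope argument for this purpose comes from the analysis of best-response dynamics \citep{HS06}. We need the following instance of the Cauchy--Schwarz inequality. For $W\succeq0$ and $H,\tilde H\succ0$,
\begin{equation}\label{eq:cs}
\tr(WH^{-1})^2\le\tr(W\tilde H^{-1})\,\tr(\tilde HH^{-1}WH^{-1}).
\end{equation}
It is obtained by pairing $\tilde H^{-1/2}W^{1/2}$ with $\tilde H^{1/2}H^{-1}W^{1/2}$ in the trace inner product.

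\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Write $H=H(\alpha)$, $W=H(\omega)$ and $M=H^{-1}WH^{-1}$, and define
\[
K=\sum_i\alpha_i\Delta_i,\qquad L=\sum_i\omega_i\Delta_i^2,\qquad F=\beta\tr(WH^{-1})=\sum_i\omega_if_i=\sum_i\alpha_ig_i.
\]
In this proof constants may depend on the sequence. Since the $z_i$ span $\cV$, conditions (a) and (b) give $I/C\preceq H/\beta\preceq CI$ on $\cV$ for large $t$.

\emph{The limit path.} Join the origin and the successive points of the sequence by line segments, and parametrise the resulting path $X$ by $\sigma=K+L+\beta$. Then $X$ is Lipschitz. Let $\sigma_m\to\infty$ be the parameters of points of the sequence along which $K/\beta$ tends to its limit superior. By the Arzel\`a--Ascoli theorem, a subsequence of the paths $\sigma\mapsto X(\sigma_m\sigma)/\sigma_m$ converges locally uniformly. From now on $(\alpha,\omega,\beta)$ denotes the limit, which is Lipschitz and non-decreasing. It suffices to prove that $K\le c(\theta)\beta/2$ at $\sigma=1$.

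By (a), the rescaled steps have vanishing length. Hence for every $\sigma>0$ the limit satisfies
\[
K+L+\beta=\sigma,\quad\beta\ge\sigma/C,\quad I/C\preceq H/\beta\preceq CI,\quad f_i\le\Delta_i^2,\quad g_i\le\Delta_i.
\]
By (c) and uniform convergence, $\omega_i$ is constant near any point where $f_i<\Delta_i^2$, and $\alpha_i$ is constant near any point where $g_i<\Delta_i$.

Clearly $F\le\min\{K,L\}$. We claim that also $F\ge\sigma/C$. The lower bound on $H$ gives $\sigma/C_1\le K\le\sigma$ for some $C_1$, so $K$ is not constant on $[\sigma/(2C_1),\sigma]$. At some point of this interval we therefore have $g_i=\Delta_i$ for some $i$. Since $g_i\le f_iF/\beta$, at that point $F\ge\beta/\Delta_i$. The claim follows because $F$ is within constant factors of $\tr W$, which is non-decreasing. Consequently
\[
\rho=\frac{KL}{F^2}
\]
is locally Lipschitz on $(0,\infty)$ and takes values in $[1,C]$.

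\emph{The ratio $\rho$ equals one.} Fix a point at which all coordinates are differentiable, and use primes for derivatives. If $\omega_i'>0$, then $f_i$ is at its maximum $\Delta_i^2$, so $f_i'=0$. Likewise, if $\alpha_i'>0$, then $g_i=\Delta_i$ and $g_i'=0$. The values of $f_i$ and $g_i$ give $\beta\tr(W'H^{-1})=L'$ and $\beta\tr(H'M)=K'$, and so
\begin{equation}\label{eq:Fprime}
F'=F\beta'/\beta+L'-K'.
\end{equation}
Expanding $\sum_i\omega_i'f_i'=0$ and $\sum_i\alpha_i'g_i'=0$ gives
\begin{align*}
L'\beta'/\beta-\beta\tr(W'H^{-1}H'H^{-1})&=0,\\
K'\beta'/\beta+\beta\tr(W'H^{-1}H'H^{-1})&=2\beta\tr(H'H^{-1}H'M).
\end{align*}
The mixed terms cancel when these are added. By Cauchy--Schwarz, $\tr(H'M)^2\le\tr(H'H^{-1}H'M)\tr(HM)$, and $\tr(HM)=F/\beta$. Therefore
\begin{equation}\label{eq:speed}
(K'+L')\,\beta'/\beta\ge2(K')^2/F.
\end{equation}
Suppose that $K'+L'>0$. Then \eqref{eq:Fprime} and \eqref{eq:speed} yield
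\begin{align*}
-\frac{F\rho'}\rho&\ge\frac{4(K')^2}{K'+L'}+2L'-2K'-\frac{FK'}K-\frac{FL'}L\\
&=K'\Big(1-\frac FK\Big)+L'\Big(1-\frac FL\Big)+\frac{(K'-L')^2}{K'+L'}.
\end{align*}
The two brackets are non-negative and their sum is at least $1-1/\rho$. If $L'\ge K'/2$, then the first two terms total at least $(1-1/\rho)K'/2$. Otherwise the last term is at least $K'/6$. In either case, using $F\le K$,
\[
\rho'\le-(\rho-1)\frac{K'}{6K}.
\]
This also holds when $K'=L'=0$, since then $F'\ge0$. Hence $(\rho-1)K^{1/6}$ is non-increasing. It is non-negative and tends to zero as $\sigma\downarrow0$, so $\rho=1$ everywhere.

\emph{Duality.} Let $\alpha^*$ solve \eqref{eq:c}. Applying \eqref{eq:cs} with $\tilde H=H(\alpha^*)$ gives
\[
KL=F^2\le\beta\Big(\sum_i\omega_i\norm{z_i}^2_{H(\alpha^*)^{-1}}\Big)\Big(\sum_i\alpha_i^*g_i\Big)\le\frac{\beta Lc(\theta)}2.
\]
Dividing by $L\ge F>0$ completes the proof.
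\end{proof}

\section{PROOF OF THEOREM \ref{thm:upper}}

We treat both versions together. First we bound the number of suboptimal plays by $\beta_n$ times an integrable random variable. Then we verify that Lemma~\ref{lem:fluid} applies to almost every sample path.

Let $b_t=\max\{e_t,h_t\}\ge0$ be the total bonus. Let $\omega_i(t)$ be the sum of $\kappa_s/w_s(x_i)$ over the ordinary rounds $s<t$ in which arm $i$ was played, so that
\begin{equation}\label{eq:h}
h_t(x)=\beta_t\sum_i\omega_i(t)\,(x^\top G_t^{-1}x_i)^2.
\end{equation}
Optimal arms collect very large weights, and we must show that these do not distort the bonus. For this we use a standard property of weighted least squares \citep[cf.][]{BT90}.

\begin{lemma}\label{lem:cross}
For all $x,y\in\cA$ and all $t$ we have $|x^\top G_t^{-1}y|\le C\min\{\norm x_t^2,\norm y_t^2\}$. Furthermore, for $x\in\cA$:
\begin{enumerate}
\item[(a)] a single round contributes at most $Cw_t(x)^3$ to $h_t(x)$;
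\item[(b)] an arm $j$ contributes at most $C\ell_t^2\min\{\norm x_t,\norm{x_j}_t\}$ to $h_t(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $G_t=\sum_vn_vvv^\top$, where $v$ runs over the actions and the standard basis vectors, and $n_v\ge0$. Applying the Cauchy--Binet formula to $\det(G_t+xx^\top)-\det G_t$ and polarising gives
\[
\det(G_t)\,x^\top G_t^{-1}y=\sum_B\Big(\prod_{v\in B}n_v\Big)\det(B,x)\det(B,y),
\]
where $B$ runs over the choices of $d-1$ of these vectors. Only finitely many determinants occur, so $|\det(B,x)\det(B,y)|\le C\det(B,y)^2$. This and symmetry prove the first claim.

Now let $m=\min\{\norm x_t,\norm y_t\}$. Since $w_s(y)\ge\norm y_t$ for $s<t$, an ordinary play of $y$ contributes at most $C\beta_t\kappa_tm^4/\norm y_t$ to $h_t(x)$. Part (a) follows from $\kappa_t\le\sqrt{\beta_t}$. Part (b) follows because $y=x_j$ has been played at most $\norm y_t^{-2}$ times and $\beta_t\kappa_t\le C\ell_t^2$.
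\end{proof}

Say that round $s$ is \emph{favourable} to arm $i$ if the action set of $i$ is shown and $e_s(x_i)\ge w_s(x_i)$. The \emph{window} of $t$ is the set of rounds in $[t/2,t]$, which we divide into $\lceil\ell_t^{10}\rceil$ consecutive \emph{blocks} whose lengths differ by at most one. Let $t_0$ be a sufficiently large constant. Round $t$ is \emph{regular} if $t\ge t_0$ and
\begin{enumerate}
\item[(i)] $\norm{\hat\theta_s-\theta}_{G_s}\le\sqrt{\beta_s}-1$ and $e_s\le2w_s$ for all $s$ in the window;
\item[(ii)] for every arm, every block contains a round favourable to that arm.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The total number $N$ of irregular rounds has finite expectation. If $t$ is regular, then
\begin{equation}\label{eq:opt}
\norm{x_j}_t\le C\ell_t^{-3}\quad\text{and}\quad|U_t(x_j)-\ip{x_j,\theta}|\le C/\ell_t\quad\text{for all }j\in\cO,
\end{equation}
and the optimal arms contribute at most $C/\ell_t$ to $h_t(x)$ for every $x\in\cA$.
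\end{lemma}

\begin{proof}
By \eqref{eq:conc}, the first part of (i) fails with probability at most $1/(t\ell_t^2)$ when $t$ is large. The second part can fail in round $s$ only if $\norm{\xi_s}>2r_s$, which has probability $s^{-4+o(1)}$. Given the past, each round in the window is favourable to a given arm with probability at least
\[
\frac{\mathbb P(\mathcal N(0,1)\ge r_t)}C\ge\frac{\exp(\sqrt{2\ell_t})}{C'\,t\sqrt{\ell_t}}.
\]
Hence (ii) fails with probability at most $C\ell_t^{10}\exp(-e^{\sqrt{2\ell_t}}/(C\ell_t^{11}))=O(t^{-2})$. The probabilities that (i) or (ii) fails are thus summable over $t$, and $\E[N]<\infty$.

Let $t$ be regular and $j\in\cO$. The window contains at least $\ell_t^{10}$ rounds favourable to $j$, and some action $y$ is played in at least a fraction $1/k$ of them. In the last such round $s$ we have $\norm y_s\le C\ell_t^{-5}$. By (i) and Lemma~\ref{lem:cross}(b),
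\[
\ip{x_j,\theta}+\norm{x_j}_s\le U_s(x_j)\le U_s(y)\le\ip{y,\theta}+C\ell_t^2\norm y_s\le\ip{x_j,\theta}+C\ell_t^{-3}.
\]
This proves the first inequality in \eqref{eq:opt}. The remaining claims follow from it, using (i) and Lemma~\ref{lem:cross}(b) again.
\end{proof}

This lemma is the reason that ties cause no difficulty. Every optimal arm acquires a small width, whichever of them is actually played.

\begin{lemma}\label{lem:count}
For all $i\in\cS$ and $n\ge1$ we have $T_i(n)\le C(1+N)\beta_n$. Furthermore, $\omega_i(n)=O(\beta_n)$ almost surely.
\end{lemma}

\begin{proof}
Suppose that $i$ is played in a regular round $t$, and let $w=w_t(x_i)$. Comparing its index with that of an optimal arm and using \eqref{eq:opt} gives
\begin{equation}\label{eq:played}
w+b_t(x_i)\ge\Delta_i-C/\ell_t\ge\Delta_i/2.
\end{equation}
If the round is ordinary, then $b_t(x_i)\le2w$ and so $w\ge\Delta_i/6$. In that case \eqref{eq:h} also gives $\omega_i(t)w^4/\beta_t\le h_t(x_i)\le2w$, and therefore
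\[
\omega_i(t+1)\le2\beta_t/w^3+\kappa_t/w\le C\beta_t.
\]
So the weight that $i$ receives in regular rounds before any time $n$ is at most $C\beta_n$. As $N$ is almost surely finite, the second claim follows.

In a regular round $t$, split $h_t(x)$ into the contributions of regular plays of suboptimal arms, irregular plays of suboptimal arms, and optimal arms. By Lemmas~\ref{lem:cross} and~\ref{lem:regular},
\[
h_t(x)\le C\left(w_t(x)^4+Nw_t(x)^3+1/\ell_t\right)\quad\text{for }x\in\cA.
\]
Since $t_0$ is large, \eqref{eq:played} now forces $w\ge(1+N)^{-1/3}/C$. Thus $T_i(t)\le\beta_t/w^2\le C(1+N)\beta_t$ whenever $i$ is played in a regular round $t$. There are at most $N$ other plays.
\end{proof}

\begin{lemma}\label{lem:path}
Almost surely, $\limsup_{t\to\infty}\sum_iT_i(t)\Delta_i/\beta_t\le c(\theta)/2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:conc} with $n=2^m$ and $\delta=m^{-2}$, together with the Borel--Cantelli lemma, gives $\norm{\hat\theta_t-\theta}_{G_t}^2=O(\log\ell_t)$ almost surely. The probabilities $\mathbb P(\norm{\xi_t}>r_t+2)\le C\ell_t^{d/2}e^{-\sqrt{2\ell_t}}/t$ are also summable. Put $\epsilon_t=\ell_t^{-1/3}$. It follows that almost surely every sufficiently large $t$ is regular and satisfies
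\begin{equation}\label{eq:typical}
|\ip{x,\hat\theta_t-\theta}|\le\epsilon_tw_t(x)\quad\text{and}\quad e_t(x)\le(1+\epsilon_t)w_t(x)\quad\text{for all }x.
\end{equation}
Fix such a sample path. The asymptotic notation below may depend on it. If $\cV=\{0\}$, then \eqref{eq:opt} gives $\norm x_t=O(\ell_t^{-3})$ for every action. All widths and bonuses then tend to zero, and by \eqref{eq:played} there are finitely many suboptimal plays. So assume that $\cV\neq\{0\}$.

For $i\in\cS$ let $\alpha_i(t)$ be the number of plays of $i$ before round $t$ that were not ordinary. From here on $\omega(t)$ denotes $(\omega_i(t))_{i\in\cS}$. We verify the hypotheses of Lemma~\ref{lem:fluid} in four steps.

\emph{Step 1: A quiet block.} By Lemma~\ref{lem:count} there are $O(\ell_t)$ suboptimal plays up to round $t$, so some block in the window of $t$ contains none. Call it \emph{quiet}. For each $i\in\cS$ it contains a favourable round $s$, in which an optimal arm was preferred to $i$. By \eqref{eq:opt} and \eqref{eq:typical} we have $(1-\epsilon_s)b_s(x_i)\le\Delta_i+C/\ell_s$, and so
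\begin{equation}\label{eq:quiet}
\max\{w_s(x_i),h_s(x_i)\}\le\Delta_i+O(\epsilon_t).
\end{equation}
Since $w_t\le\sqrt{\beta_t/\beta_s}\,w_s$, we deduce that for all large $t$,
\begin{equation}\label{eq:width}
w_t(x_i)\le\Delta_i+O(\epsilon_t).
\end{equation}

\emph{Step 2: Suboptimal plays.} If $i\in\cS$ is played in round $t$, then \eqref{eq:opt}, \eqref{eq:typical} and \eqref{eq:width} give $b_t(x_i)\ge\Delta_i-O(\epsilon_t)$. Therefore
\begin{equation}\label{eq:tight}
w_t(x_i)=\Delta_i+O(\epsilon_t)\ \text{ if the round is ordinary},\qquad h_t(x_i)\ge\Delta_i-O(\epsilon_t)\ \text{ otherwise}.
\end{equation}
An ordinary play in round $t$ thus adds $(1+o(1))\kappa_t/\Delta_i$ to $\omega_i$. Together with Lemma~\ref{lem:count} this proves hypothesis (a). Because $\kappa_t\to\infty$ and $\omega_i(t)=O(\beta_t)$, it also shows that ordinary plays are negligible:
\begin{equation}\label{eq:negligible}
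T_i(t)=\alpha_i(t)+o(\beta_t).
\end{equation}
At an ordinary play of $i$ in a round $s$ of the window of $t$, \eqref{eq:tight} gives $\norm{x_i}_s^{-2}=(1+O(\epsilon_t))\beta_t/\Delta_i^2$. The left side never decreases and grows by one with each play. So the window contains $O(\epsilon_t\beta_t)$ such plays, and
\begin{equation}\label{eq:slow}
\omega_i(t)-\omega_i(s)=O(\kappa_t\epsilon_t\beta_t)=o(\beta_t)\quad\text{for all }s\in[t/2,t].
\end{equation}

\emph{Step 3: Projection onto $\cV$.} Let $Q_t=\beta_tG_t^{-1}$, so that $x^\top Q_tx=w_t(x)^2$. Since $\cA$ spans $\R^d$, \eqref{eq:opt} and \eqref{eq:width} show that $Q_t$ is bounded. Also $x_j^\top Q_tx_j\to0$ for $j\in\cO$, and hence $Q_t=\Pi Q_t\Pi+o(1)$. The matrix $\Pi G_t=\Pi+\sum_{i\in\cS}T_i(t)z_ix_i^\top$ is $O(\beta_t)$, so by \eqref{eq:negligible},
\[
\Pi=\frac{\Pi G_t}{\beta_t}\,Q_t=\frac{H(\alpha(t))}{\beta_t}\,\Pi Q_t\Pi+o(1).
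\]
It follows that $H(\alpha(t))$ is eventually invertible on $\cV$ and $\beta_tH(\alpha(t))^{-1}=Q_t+o(1)$, where the inverse is extended by zero on $\cV^\perp$. In \eqref{eq:h} the optimal arms contribute $o(1)$ and the other weights are $O(\beta_t)$. Hence
\[
f_i(t)=w_t(x_i)^2+o(1)\qquad\text{and}\qquad g_i(t)=h_t(x_i)+o(1).
\]
Now \eqref{eq:tight} gives hypothesis (c), and \eqref{eq:width} gives the first half of (b).

\emph{Step 4: No bursts of exploration.} It remains to bound $g_i(t)$. Unlike the width, the hindsight bonus can grow when data is added, so we must show that little happens after the quiet block. Let $s$ be the first round of that block. Since $\alpha$ and $\omega$ are constant on the block, \eqref{eq:quiet} gives $g_i(s)\le\Delta_i+o(1)$ for all $i\in\cS$ simultaneously. Define
\[
\Psi(a)=\beta_s\tr\big(H(\omega(s))H(a)^{-1}\big),\qquad F=\Psi(\alpha(s)),\qquad D=\sum_i(\alpha_i(t)-\alpha_i(s))\Delta_i.
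\]
Both $F$ and $D$ are $O(\beta_t)$. By \eqref{eq:slow}, $-\partial_i\Psi(\alpha(u))=g_i(u)+o(1)$ uniformly over $u\in[s,t]$. The second derivatives of $\Psi$ are $O(1/\beta_t)$ on $\{a\ge\alpha(s)\}$. By (c), each unit increase of $\alpha_i$ between $s$ and $t$ therefore lowers $\Psi$ by at least $\Delta_i-o(1)$. There are $O(\beta_t)$ increases, so $\Psi(\alpha(t))\le F-D+o(\beta_t)$.

Apply \eqref{eq:cs} with $W=H(\omega(s))$, $H=H(\alpha(s))$ and $\tilde H=H(\alpha(t))$. Since $\sum_i\alpha_i(s)g_i(s)=F$,
\[
F^2\le\Psi(\alpha(t))\sum_i\alpha_i(t)g_i(s)\le(F-D+o(\beta_t))(F+D+o(\beta_t))=F^2-D^2+o(\beta_t^2).
\]
Thus $D=o(\beta_t)$. With \eqref{eq:slow} this gives $g_i(t)=g_i(s)+o(1)\le\Delta_i+o(1)$, which is the second half of (b). Lemma~\ref{lem:fluid} and \eqref{eq:negligible} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $R_\theta(n)=\E[\sum_iT_i(n+1)\Delta_i]$. By Lemmas~\ref{lem:regular} and~\ref{lem:count}, the random variables $\sum_iT_i(n)\Delta_i/\beta_n$ are dominated by the integrable variable $C(1+N)$. The reverse Fatou lemma, Lemma~\ref{lem:path} and $\beta_n\sim2\log n$ give $\limsup_nR_\theta(n)/\log n\le c(\theta)$. Since $\theta$ was arbitrary the strategy is consistent, and Theorem~\ref{thm:lower} supplies the matching lower bound.
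\end{proof}

\section{SUMMARY}

Optimism and Thompson sampling fail in linear bandits because they give an action no credit for what it reveals about other actions. We showed that this credit can be read off the algorithm's own history, and that one extra matrix is enough to reach the optimal asymptotic regret for every parameter.

The analysis has limits. Lemma~\ref{lem:fluid} rests on compactness, so we obtain no rate of convergence in Theorem~\ref{thm:upper} and make no claim of instance optimality at a finite horizon. The worst-case bound covers only the optimistic version. The main open question concerns other models. The hindsight bonus makes sense whenever one can compute how an observation of one action changes the width of another, which includes generalised linear bandits and many methods for reinforcement learning. We do not know whether it attains the bound of \citet{GL97} there.

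\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11} Y.~Abbasi-Yadkori, D.~P\'al and Cs.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Agrawal and Goyal(2013)]{AG13} S.~Agrawal and N.~Goyal. Thompson sampling for contextual bandits with linear payoffs. \emph{ICML}, 2013.
\bibitem[Awerbuch and Kleinberg(2004)]{AK04} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. \emph{STOC}, 2004.
\bibitem[Ben-Tal and Teboulle(1990)]{BT90} A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications}, 139, 1990.
\bibitem[Combes et~al.(2017)]{CMP17} R.~Combes, S.~Magureanu and A.~Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem[Dai(1995)]{Dai95} J.~G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Annals of Applied Probability}, 5, 1995.
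\bibitem[Dani et~al.(2008)]{DHK08} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Degenne et~al.(2020)]{DSK20} R.~Degenne, H.~Shao and W.~Koolen. Structure adaptive algorithms for stochastic bandits. \emph{ICML}, 2020.
\bibitem[Dong and Ma(2023)]{DM23} K.~Dong and T.~Ma. Asymptotic instance-optimal algorithms for interactive decision making. \emph{ICLR}, 2023.
\bibitem[Fedorov(1972)]{Fed72} V.~V. Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.
\bibitem[Graves and Lai(1997)]{GL97} T.~Graves and T.~L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM Journal on Control and Optimization}, 35, 1997.
\bibitem[Hao et~al.(2020)]{HLS20} B.~Hao, T.~Lattimore and Cs.~Szepesv\'ari. Adaptive exploration in linear contextual bandit. \emph{AISTATS}, 2020.
\bibitem[Hofbauer and Sorin(2006)]{HS06} J.~Hofbauer and S.~Sorin. Best response dynamics for continuous zero-sum games. \emph{Discrete and Continuous Dynamical Systems B}, 6, 2006.
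\bibitem[Hung et~al.(2021)]{HHLK21} Y.-H. Hung, P.-C. Hsieh, X.~Liu and P.~R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. \emph{AAAI}, 2021.
\bibitem[Kirschner et~al.(2021)]{KLVS21} J.~Kirschner, T.~Lattimore, C.~Vernade and Cs.~Szepesv\'ari. Asymptotically optimal information-directed sampling. \emph{COLT}, 2021.
\bibitem[Lattimore and Szepesv\'ari(2017)]{LS17} T.~Lattimore and Cs.~Szepesv\'ari. The end of optimism? An asymptotic analysis of finite-armed linear bandits. \emph{AISTATS}, 2017. arXiv:1610.04491.
\bibitem[May et~al.(2012)]{MKLL12} B.~May, N.~Korda, A.~Lee and D.~Leslie. Optimistic Bayesian sampling in contextual-bandit problems. \emph{JMLR}, 13, 2012.
\bibitem[Tirinzoni et~al.(2020)]{TPRL20} A.~Tirinzoni, M.~Pirotta, M.~Restelli and A.~Lazaric. An asymptotically optimal primal-dual incremental algorithm for contextual linear bandits. \emph{NeurIPS}, 2020.
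\bibitem[Wagenmaker and Foster(2023)]{WF23} A.~Wagenmaker and D.~Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. \emph{COLT}, 2023.
\bibitem[Wagenmaker et~al.(2021)]{WKJ21} A.~Wagenmaker, J.~Katz-Samuels and K.~Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\end{thebibliography}

\appendix

\section{PROOF OF THEOREM \ref{thm:lower}}\label{app:lower}

We may assume that the limit inferior is finite. Pass to a subsequence that attains it and along which $\E[T_j(n+1)]/\log n\to\alpha_j$ for all $j\in\cS$. It suffices to show that $\alpha$ is feasible in \eqref{eq:c}.

Fix $i\in\cS$ and $v\in\cV$ with $\ip{z_i,v}>\Delta_i$. Replacing $\theta$ by $\theta+v$ leaves the mean of every arm in $\cO$ unchanged, and makes those that share an action set with $i$ suboptimal. Let $p$ be the probability of this set, and let $B$ be the event that these arms are played at least $pn/2$ times in total in the first $n$ rounds. Consistency, Markov's inequality and Hoeffding's inequality for the number of appearances of the set give $\mathbb P_\theta(B^c)+\mathbb P_{\theta+v}(B)\le n^{-1+o(1)}$. On the other hand, the Bretagnolle--Huber inequality and the chain rule for relative entropy \citep[see][Lemmas 5 and 6]{LS17} give
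\[
\mathbb P_\theta(B^c)+\mathbb P_{\theta+v}(B)\ge\frac12\exp\Big(-\frac12\sum_{j\in\cS}\E[T_j(n+1)]\ip{z_j,v}^2\Big).
\]
Therefore $v^\top H(\alpha)v\ge2$. By scaling, $v^\top H(\alpha)v\ge2\ip{z_i,v}^2/\Delta_i^2$ for every $v\in\cV$, as required. \qed

\section{PROOF OF LEMMA \ref{lem:conc}}\label{app:conc}

Let $S_t=\sum_{s<t}A_s\eta_s$, so that $\norm{\hat\theta_t-\theta}_{G_t}\le\norm{S_t}_t+\norm\theta$. Theorem 1 of \citet{APS11} states that for a fixed $V\succ0$, with probability at least $1-\delta$ and for all $t$,
\begin{equation}\label{eq:aps}
\norm{S_t}^2_{(V+G_t-I)^{-1}}\le2\log\frac1\delta+\log\frac{\det(V+G_t-I)}{\det V}.
\end{equation}
If $k_n=2n$, take $V=I$ and use $\log\det G_t\le d\log(2n)$.

Otherwise $k_n=k$. For $t\le n$ the matrix $G_t$ is a sum of at most $k+d\le2k$ terms $n_vvv^\top$, where $1\le n_v\le n$ and $v$ is an action or a standard basis vector. Round each $n_v$ down to a power of two $\tilde n_v$. Among the vectors $\sqrt{\tilde n_v}\,v$ choose $d$ of maximal volume, and let $\Gamma$ be the sum of their outer products. By Cramer's rule they form a barycentric spanner \citep{AK04}: each of the other vectors is a combination of them with coefficients in $[-1,1]$. Hence $\tilde n_vvv^\top\preceq d\,\Gamma$ for all $v$, and
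\[
\Gamma\preceq G_t\preceq4k^2\Gamma.
\]
The matrix $\Gamma$ belongs to a deterministic set of at most $(2k\log_2(2n))^d\le(3k\ell_n)^d$ positive definite matrices. Apply \eqref{eq:aps} with $V=\Gamma/\ell_n$ for each of them and take a union bound. For the matrix $\Gamma$ associated with $G_t$ we have $V+G_t-I\preceq(1+1/\ell_n)G_t\preceq8k^2\ell_nV$. So with probability at least $1-\delta$, for all $t\le n$,
\[
\norm{S_t}_t^2\le\Big(1+\frac1{\ell_n}\Big)\Big(2\log\frac1\delta+d\log(72k^4\ell_n^3)\Big).
\]
Since $k\ell_n\ge2\log3$, we have $\log(72k^4\ell_n^3)\le10\log(k\ell_n)$ and $2\log(1/\delta)/\ell_n\le6\le8\log(k\ell_n)$. The result follows. \qed

\section{PROOF OF THEOREM \ref{thm:worst}}\label{app:worst}

In this proof all constants are universal. By \eqref{eq:conc}, the expected number of rounds with $\norm{\hat\theta_t-\theta}_{G_t}>\sqrt{\beta_t}$ is at most $\sum_t1/(t\ell_t^2)\le2$, and each costs at most $2$. In any other round $U_t$ is an upper bound on the mean reward, so the regret of the round is at most $2w_t(A_t)+h_t(A_t)$.

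Let $q_t=\norm{A_t}_t^2\le1$. Then $\sum_{t\le n}q_t\le2\sum_{t\le n}\log(1+q_t)=2\log\det G_{n+1}\le2d\ell_n$, and so $\sum_{t\le n}w_t(A_t)\le\sqrt{2dn\beta_n\ell_n}$. To bound the hindsight bonuses, let $\Phi_t=\tr(W_tG_t^{-1})$. By the Sherman--Morrison formula,
\[
\Phi_{t+1}-\Phi_t\le\frac{\kappa_tw_t(A_t)-h_t(A_t)}{\beta_t(1+q_t)}.
\]
Since $\Phi_1=0$ and $\Phi_{n+1}\ge0$, summing gives
\[
\sum_{t\le n}h_t(A_t)\le2\kappa_n\beta_n\sum_{t\le n}\sqrt{\frac{q_t}{\beta_t}}\le2\kappa_n\beta_n\sqrt{2d\ell_n\sum_{t\le n}\frac1{\beta_t}}.
\]
From the definition of $\beta_t$ we have $d\le\beta_t\le Cd\ell_t$ for all $t$, and $\beta_t\ge\beta_n/C$ for $t\ge\sqrt n$. Hence $\sum_{t\le n}1/\beta_t\le C(n+\ell_n\sqrt n)/\beta_n\le Cn/\beta_n$. Altogether $R_\theta(n)\le4+C\kappa_n\sqrt{dn\beta_n\ell_n}\le C\kappa_nd\sqrt n\,\ell_n$. \qed

\end{document}
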